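# The extent of opinion polarization in the Friedkin–Johnsen model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biondi, Boldrini, Passarella and Conti proved that a stable Friedkin–Johnsen (FJ) model can increase the 1-norm or the 2-norm of the opinions exactly when its equilibrium matrix is not doubly stochastic. We determine how large the increase can be. First, for every index that averages a continuous convex function of the opinions, we give the best possible lower and upper bounds in terms of the imbalance of social power. Second, for each fixed $p>1$, we identify an initial opinion vector that maximizes the increase of $\sum_i|x_i|^p$. On every polynomially conditioned directed network, a randomized almost-linear-time algorithm attains this maximum up to an inverse-polynomial additive error. The case $p=2$ had been described as NP-hard. Third, we give an exact criterion for the variance to increase, and show that on directed networks its largest increase is NP-hard to compute. Finally, we correct the claim that local disagreement never increases.

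## I. Introduction

People who repeatedly average their opinions with those of their neighbours might be expected to become more moderate. This can fail when some people are listened to more than others, since a few influential extremists can then pull a neutral majority towards them. The Friedkin–Johnsen model [2], in which everyone stays partly attached to an initial opinion, is a standard setting for studying this effect.

The main theorem of Biondi *et al.* [1, Thm. 3] says when the effect occurs. The model can increase the indices $P_2,P_3,P_4$, which measure distance from neutrality, if and only if the matrix taking initial to final opinions is not doubly stochastic. Almost every network satisfies this condition, so it does not separate negligible polarization from strong polarization.

Our first contribution is a sharp quantitative form of that theorem, valid for all continuous convex separable indices (Theorem 2). Let $\tau$ be the total variation distance between social power and the uniform distribution. Then, for example, the largest increase of the mean squared opinion lies between $4\tau^2/(1+4\tau)$ and $\tau$ when $\tau\le1/2$, and neither bound can be improved.

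Our second contribution finds the extent of polarization on a given network. For each index $\sum_i|x_i|^p$ with fixed $p>1$, we characterize a most polarizing initial opinion (Theorem 3). Under a polynomial conditioning assumption, we compute a nearly optimal one in randomized almost-linear time (Theorem 4).

We also treat the other two classes of indices in [1], local disagreement (Theorem 1) and dispersion (Theorems 5 and 6).

### A. Background and motivation

The early results were negative. On undirected graphs, variants of the model do not increase the disagreement weighted by social ties [3] and do not change the average opinion [4]. Biondi *et al.* [1] then treated directed graphs and arbitrary susceptibilities. For the variance, they gave a necessary condition and a separate sufficient one. For the most polarizing initial opinion under $P_2,P_3$, they stated NP-hardness and proposed heuristics.

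Other work maximizes the final discord when a limited set of opinions can be changed [5]–[7], or studies changes of stubbornness [8], [9]. We know of no sharp bounds, and no almost-linear-time algorithm, for the largest increase from initial to final opinions.

Several ideas that we use come from optimization. Quadratic forms with nonnegative off-diagonal entries have exact convex relaxations over the cube [10], [11]. For $p=2$, this already gives a polynomial-time method to any accuracy, but one that works with a dense $n\times n$ matrix. The map $T$ of Theorem 3 and the change of variables $s\mapsto s^p$ are familiar from the computation of matrix $p$-norms [12], [13]. Our iteration follows the box-constrained Newton methods of [14], [15], and it calls the solvers of [16]–[19]. The new step is to express the curvature of the objective as the Schur complement of a sparse Eulerian graph, so that no dense matrix is formed.

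## II. Modelling framework

### A. The Friedkin–Johnsen model

There are $n\ge2$ nodes, a row-stochastic influence matrix $W$ with $m\ge n$ nonzero entries, and a diagonal matrix $\Lambda$ of susceptibilities $\lambda_i\in[0,1]$. Node $i$ is *stubborn* if $\lambda_i=0$ and *naive* if $\lambda_i=1$. Given an initial opinion, or *prejudice*, $s\in[-1,1]^n$, the generalized model (gFJ) is
$$z(k+1)=(I-\Lambda)s+\Lambda Wz(k).$$
Throughout, an *instance* is a pair $(W,\Lambda)$ that is stable, meaning that $\Lambda W$ has spectral radius below 1. The final opinion is then
$$z=Hs,\qquad H=(h_{ij})=(I-\Lambda W)^{-1}(I-\Lambda).$$
The matrix $H$ is row-stochastic and $h_{ii}\ge1-\lambda_i$. Inequalities, powers, quotients and the product $\circ$ of vectors are entrywise.

### B. Polarization metrics

**Definition 1 (Polarization and its extent).** For an index $\Phi$, let
$$\Delta_\Phi(s)=\Phi(Hs)-\Phi(s),\qquad \Delta^*_\Phi=\max_{s\in[-1,1]^n}\Delta_\Phi(s).$$
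As in [1], an instance is *polarizing* for $\Phi$ if $\Delta_\Phi^*>0$, and *depolarizing* otherwise.

**Definition 2 (Indices).** Let $\Pi=I-\mathbf 1\mathbf 1^T/n$. The local and dispersion indices are
$$NDI(x)=\sum_{i,j}w_{ij}(x_i-x_j)^2,\qquad P_1(x)=\|\Pi x\|_2^2,\qquad GDI=nP_1 .$$
For a continuous convex $\phi:[-1,1]\to\mathbb R$ and for $p\ge1$, let
$$\Phi_\phi(x)=\frac1n\sum_i\phi(x_i),\qquad N_p(x)=\sum_i|x_i|^p .$$
We write $\Delta_\phi$ and $\Delta_p$ for their shifts. The remaining indices of [1] are $P_2=N_2/n$, $P_3=N_2$ and $P_4=N_1$.

Since $|Hs|\le H|s|$, the maximum $\Delta_p^*$ is attained in $[0,1]^n$.

**Definition 3 (Imbalance).** Let $c=H^T\mathbf 1$, so that $c/n$ is the distribution of social power. The *imbalance* is
$$\tau=\frac1n\sum_j(c_j-1)_+=\frac{\|c-\mathbf 1\|_1}{2n}\in[0,1).$$
If there are no naive nodes, the *local imbalance* of node $i$ is
$$b_i=\sum_j\frac{\lambda_jw_{ji}}{1-\lambda_j}-\frac{\lambda_i}{1-\lambda_i}.$$

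In this notation, the conditions of [1, Thm. 3] are $\tau\ne0$ and $b\ne0$.

#### 1) A polarization invariant

The indices $N_p$ with $p>1$ polarize by comparable amounts, whatever the size of the network.

**Lemma 1.** *For every instance and $1<p<q<\infty$,*
$$\frac{1-1/p}{1-1/q}\,\Delta_p^*\le\Delta_q^*\le\Delta_p^*.$$
*Both constants are best possible.*

*Proof.* Let $s\in[0,1]^n$. Jensen's inequality gives $H(s^{q/p})\ge(Hs)^{q/p}$, so $\Delta_p(s^{q/p})\ge\Delta_q(s)$.

For the other bound, put $\theta=(1-1/p)/(1-1/q)$, $y(t)=1-\theta+\theta t^p$ and $f=y^{1/q}$. The function $f$ maps $[0,1]$ into itself. It is convex because, for $0<t\le1$,
$$f''(t)=\frac{\theta p(p-1)}q\,y^{1/q-2}t^{p-2}(y-t^p)\ge0.$$
Thus $Hf(s)\ge f(Hs)$, and $\Delta_q(f(s))\ge\theta\Delta_p(s)$. Optimality is proved in Appendix A. ∎

## III. Imbalance controls extremism but not dispersion

### A. Polarization under $NDI$

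Theorem 2 of [1] states that gFJ never increases $NDI$. This needs a restriction. Take the path on four nodes with $w_{ij}=1/\deg(i)$ on its edges, and let
$$\Lambda=\operatorname{diag}(0,\tfrac12,0,0),\qquad s=(1,\tfrac15,-1,-1).$$
Then $z=(1,\frac1{10},-1,-1)$, and $NDI$ rises from $2.4$ to $2.425$. The proof in [1] uses the fact that $z_i$ is a best response. That fact holds with the neighbours' opinions fixed at $z$, whereas $NDI(s)$ evaluates them at $s$.

**Theorem 1 (gFJ: local polarization).** *Fix $W$. Every instance $(W,\Lambda)$ is depolarizing for $NDI$ if and only if, for each $i$ with $w_{ii}<1$, there is $\kappa_i\ge0$ such that $w_{ji}=\kappa_iw_{ij}$ for all $j\ne i$.*

*Proof.* Write $NDI(x)=x^TQx$, where $Q$ is positive semidefinite and
$$(Qx)_i=\sum_j(w_{ij}+w_{ji})(x_i-x_j).$$
Put $\ell_i(x)=\sum_jw_{ij}(x_i-x_j)$. At equilibrium $(1-\lambda_i)(s_i-z_i)=\lambda_i\ell_i(z)$, and hence $(s_i-z_i)\ell_i(z)\ge0$.

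Suppose the condition holds. If $w_{ii}<1$, then $(Qz)_i=(1+\kappa_i)\ell_i(z)$. If $w_{ii}=1$, stability forces $\lambda_i<1$, so $z_i=s_i$. Therefore $(s-z)^TQz\ge0$, which gives $s^TQs\ge z^TQz$.

Suppose it fails at $i$. The forms $\ell_i$ and $x\mapsto(Qx)_i$ are then linearly independent, so some prejudice has $(Qs)_i=0\ne\ell_i(s)$. Let $\lambda_i=1/2$ and make all other nodes stubborn. Then $z=s+te_i$ with $t\ne0$, and $NDI$ increases by $Q_{ii}t^2>0$. ∎

For a connected unweighted undirected graph with $w_{ij}=1/\deg(i)$, the condition says that the neighbours of each node have equal degrees. The graph must therefore be regular, or bipartite with constant degree on each side.

### B. Polarization under $P_2$, $P_3$, $P_4$ and all convex separable indices

For $0\le t<1$ and $0\le u\le1-t$, define
$$G_\phi(u,t)=\max_{x,y\in[-1,1]}\Big\{\phi\big((u+t)x+(1-u-t)y\big)-u\phi(x)-(1-u)\phi(y)\Big\},$$
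and let $g_\phi(t)=\min_uG_\phi(u,t)$. Our main theorem is proved in Appendix A.

**Theorem 2 (gFJ: the extent of global polarization).** *Let $\phi$ be continuous, convex and nonconstant on $[-1,1]$.*

*(i) Every instance satisfies*
$$g_\phi(\tau)\le\Delta_\phi^*\le\tau\,(\max\phi-\min\phi),\tag{1}$$
*and $g_\phi(t)>0$ for $t>0$. In particular, the instance is polarizing for $\Phi_\phi$ if and only if $H$ is not doubly stochastic.*

*(ii) For each $\tau\in(0,1)$, the two sides of (1) are the infimum and the supremum of $\Delta_\phi^*$ over instances of all sizes with imbalance $\tau$. This remains true if naive nodes are excluded.*

*(iii) We have $\Delta_{P_4}^*=n\tau$. For $P_2=P_3/n$, the bounds (1) read*
$$\tau\ \ge\ \Delta^*_{P_2}\ \ge\ \begin{cases}4\tau^2/(1+4\tau),&\tau\le1/2,\\ \tau/(2-\tau),&\tau\ge1/2.\end{cases}$$

*(iv) If $\bar\lambda=\max_i\lambda_i<1$, then*
$$\frac{1-\bar\lambda}{1+\bar\lambda}\cdot\frac{\|b\|_1}{2n}\le\tau\le\frac{\|b\|_1}{2n}.$$

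The criterion of [1, Thm. 3] is the last sentence of (i) for $\phi(x)=x^2$ and $\phi(x)=|x|$. Part (iv) turns its node-by-node condition into an estimate that needs no matrix inversion.

The extreme cases have a simple meaning. At a given imbalance, polarization is smallest when everyone listens to the same mixture of two groups. It is largest when a stubborn leader has nearly naive followers and nobody else moves.

#### 1) Finding the most polarizing prejudice

Fix $p>1$ and put $T(s)=H^T(Hs)^{p-1}$ for $s\ge0$. The next two theorems are proved in Appendices B and C.

**Theorem 3 (gFJ: a most polarizing prejudice).** *For every instance, the set*
$$\{s\in[0,1]^n:\ s^{p-1}\le T(s)\}$$
*has an entrywise greatest element $s^*$. This vector maximizes $\Delta_p$, and*
$$\Delta_p^*=\sum_i(Hs^*)_i^{p-1}-\sum_i(s_i^*)^{p-1}.\tag{2}$$

Thus each node becomes more extreme until it reaches 1, or until the marginal gain in the final index equals the marginal rise in the initial one.

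For $p=2$, the vector $s^*$ maximizes $\mathbf 1^Ts$ subject to the linear constraints $0\le s\le\mathbf 1$ and $s\le H^THs$. So the NP-hardness assertion of [1, Thm. 5(iii)], which was inferred from nonconvexity, cannot hold unless P = NP.

Also for $p=2$, identity (2) says $\Delta_{P_3}(s^*)=\Delta_{P_4}(s^*)$. This explains why these two shifts coincide at the numerical optimum in all three Karate Club experiments of [1, Table IV], where they equal $2.05$, $6.86$ and $4.57$. In the three-node example of [1], the susceptibilities are $1,\frac12,0$ and all mutual weights are $\frac12$. There $s^*=(0,\frac{22}{29},1)$, and both shifts equal $\frac{30}{29}$.

In the next theorem, arithmetic operations and real powers have unit cost.

**Theorem 4 (gFJ: almost-linear time).** *Fix $p>1$ and $k>0$. Suppose that $\|(I-\Lambda W)^{-1}\|_\infty\le n^k$ and $\varepsilon\ge n^{-k}$. A randomized algorithm finds, with high probability and in time $m^{1+o(1)}$, a prejudice $s$ with*
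$$\Delta_p(s)\ge\Delta_p^*-\varepsilon.$$

The conditioning assumption holds on every directed graph when $\bar\lambda\le1-n^{-k}$. It therefore covers instances on which the dynamics itself needs polynomially many rounds to converge.

### C. Polarization under $P_1$ and $GDI$

A change of variables closes the gap between the two conditions of [1, Thm. 7].

**Theorem 5 (gFJ: criterion for dispersion).**

*(i) An instance is polarizing for $P_1$ and $GDI$ if and only if some $y\in\mathbb R^n$ satisfies*
$$\mathbf 1^T(I-\Lambda)y=0,\qquad\|(I-\Lambda)y\|_2>\|(I-\Lambda W)^Ty\|_2.$$
*A multiple of $(I-\Lambda)y$ is then a polarizing prejudice.*

*(ii) If $\Lambda=\lambda I$, this happens if and only if*
$$0<\frac\lambda{1-\lambda}<\sup_{y\perp\mathbf 1,\ W^Ty\ne y}\frac{2y^T(W^Ty-y)}{\|W^Ty-y\|_2^2},$$
*where an empty supremum is $-\infty$.*

*Proof.* Put $x=(I-\Lambda W)^Ty$ and $s=(I-\Lambda)y$. Then $s=H^Tx$ and $\mathbf 1^Tx=\mathbf 1^Ts$. If the condition holds, then
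$$\|s\|_2^2=x^T\Pi Hs\le\|x\|_2\|\Pi Hs\|_2,$$
so $\|\Pi Hs\|_2>\|s\|_2=\|\Pi s\|_2$.

If it fails, then $\|H^Tx\|_2\le\|x\|_2$ for all $x\perp\mathbf 1$, because $y\mapsto x$ is invertible. Hence $\|\Pi H\|_2\le1$. Since $\Pi H=\Pi H\Pi$, the instance is depolarizing.

For (ii), put $t=\lambda/(1-\lambda)$ and square the inequality $\|y\|_2>\|y-t(W^Ty-y)\|_2$. ∎

So the common susceptibilities at which dispersion can increase form an interval starting at zero, possibly empty. The criterion is spectral, and the next theorem shows that no test based on $c$ and $b$ can replace it. The proof is in Appendix D.

**Theorem 6 (gFJ: dispersion encodes every quadratic form).** *Fix a rational $\lambda\in(0,1)$. From a nonzero rational symmetric $\nu\times\nu$ matrix $A$, one can construct in polynomial time a directed instance $(W,\lambda I)$ and a rational $\beta>0$ such that*
$$\Delta_{P_1}^*=\beta\max_{x\in[-1,1]^\nu}x^TAx.$$
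*There is also an instance $(W_0,\lambda I)$ on the same nodes, with the same $c$ and $b$, that is depolarizing for $P_1$.*

**Corollary 1.** *Computing $\Delta_{P_1}^*$ is NP-hard. For some $\alpha>0$, approximating it within a factor $\log^\alpha n$ is quasi-NP-hard. Both statements hold when all susceptibilities equal any fixed rational $\lambda\in(0,1)$.*

*Proof.* If $A$ is a graph Laplacian, the maximum in Theorem 6 is four times the maximum cut.

Arora *et al.* [22] proved that, for some $\alpha>0$, it is quasi-NP-hard to approximate $\max_{x\in\{\pm1\}^\nu}x^TAx$ within $O(\log^\alpha\nu)$ when $A$ has zero diagonal. For such $A$, taken symmetric, this equals the maximum over the cube and is at least $2\max|A_{jk}|$. We may therefore scale and round the entries to $O(\log\nu)$ bits, so that $\log n=O(\log\nu)$. ∎

## IV. The global results carry over to vFJ and rFJ

The variational model (vFJ) has social weights $\hat w_{ij}\ge0$. We take the self-weights $\hat w_{ii}$ positive and finite. With $d_i=\sum_{j\ne i}\hat w_{ij}$, it is the gFJ instance with $\lambda_i=d_i/(\hat w_{ii}+d_i)$ and $w_{ij}=\hat w_{ij}/d_i$ for $j\ne i$ [1, Thm. 8]. If $d_i=0$, we set $w_{ii}=1$. The restricted model (rFJ) is the case $\hat w_{ii}=1$.

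Conversely, a gFJ instance without naive nodes has the same $H$ as the rFJ instance with $\hat w_{ij}=\lambda_iw_{ij}/(1-\lambda_i)$ for $j\ne i$. Hence Theorem 2 is sharp, and $\Delta^*_{P_1}$ is hard to compute, already for weighted directed rFJ.

**Corollary 2 (rFJ on unweighted digraphs).** *Fix $p>1$ and let $\varepsilon\ge n^{-O(1)}$. For rFJ on any unweighted digraph, a prejudice with $\Delta_p(s)\ge(1-\varepsilon)\Delta_p^*$ can be found with high probability in time $m^{1+o(1)}$.*

*Proof.* Here $b_i$ is the in-degree of $i$ minus its out-degree, and $\bar\lambda\le1-1/n$. If $b=0$, return $s=0$. Otherwise $\|b\|_1\ge2$, and Theorem 2(iv) gives $\tau\ge1/(2n^2)$. Lemma 1 and Theorem 2(iii) give $\Delta_p^*\ge\Delta_2^*/2\ge n\tau^2/2$. Apply Theorem 4 with error $\varepsilon/(8n^3)$. ∎

## V. Conclusions

The doubly stochastic criterion of [1] is the zero case of a sharp relation between the imbalance of social power and the extent of polarization. For the indices $N_p$, this extent can be approximated in almost-linear time on polynomially conditioned instances. Dispersion behaves differently: imbalance does not determine whether it can grow, and its largest growth is hard to approximate. Our hard instances are directed, and we leave open the complexity of $\Delta^*_{P_1}$ on undirected social graphs.

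## Appendix

### A. Proof of Theorem 2 and optimality in Lemma 1

*(i)* Jensen's inequality in each row of $H$ gives
$$\Delta_\phi(s)\le\frac1n\sum_j(c_j-1)\phi(s_j)\le\tau(\max\phi-\min\phi).$$

For the lower bound, let $U=\{j:c_j>1\}$ and $u=|U|/n$, so that $\sum_{j\in U}c_j=n(u+\tau)$. Give prejudice $x$ to $U$ and $y$ to its complement. The mean final opinion is $(u+\tau)x+(1-u-\tau)y$. Jensen's inequality over the nodes now gives $\Delta_\phi^*\ge G_\phi(u,\tau)$.

Since $\phi$ is continuous, convex and nonconstant, it has a nonzero derivative at some $y\in(-1,1)$. At $x=y+e$, the expression defining $G_\phi(u,t)$ is $t\phi'(y)e+o(e)$. Thus $G_\phi(u,t)>0$ for every $u$ when $t>0$. Continuity in $u$ and compactness give $g_\phi(t)>0$.

*(ii)* Fix $t\in(0,1)$ and a rational $u\in(0,1-t)$. Take a set $U$ of $un$ nodes and $\lambda<1$ close to 1. Let $\pi$ be the probability vector that is constant on $U$ and on its complement, and gives $U$ mass $u+t/\lambda$. For $W=\mathbf 1\pi^T$ and $\Lambda=\lambda I$, we have $H=(1-\lambda)I+\lambda W$ and $\tau=t$.

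Let $x$ and $y$ be the means of a prejudice $s$ on $U$ and on its complement. Every entry of $Hs$ is within $2(1-\lambda)$ of $(u+t)x+(1-u-t)y$. Also $\Phi_\phi(s)\ge u\phi(x)+(1-u)\phi(y)$. Hence $\Delta_\phi^*\le G_\phi(u,t)+o(1)$ as $\lambda\to1$. Varying $u$ shows that the infimum is $g_\phi(t)$.

For the supremum, take $n$ large and let every node listen only to node 1. Give $k=\lfloor tn\rfloor+1$ nodes other than node 1 the susceptibility $tn/k<1$, and make the rest stubborn. Then $\tau=t$. Place node 1 at a maximizer of $\phi$ and all others at a minimizer. As $n\to\infty$, the shift tends to $t(\max\phi-\min\phi)$.

*(iii)* For $\phi=|\cdot|$, the choice $x=1$, $y=0$ gives $G_\phi(u,t)\ge t$, which matches the upper bound.

For $\phi(x)=x^2$ we may assume $x,y\ge0$. The expression defining $G_\phi$ is homogeneous and at most $t(x^2-y^2)$. So, for $t>0$, we may take $x=1$ and $y=1-e$ with $e\in[0,1]$. With $a=1-u-t$, the expression becomes $2te-(t+a(1-a))e^2$. Therefore
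$$G_\phi(u,t)=\frac{t^2}{t+a(1-a)}.$$
The minimum over $a\in[0,1-t]$ is at $a=\min(\frac12,1-t)$.

*(iv)* Let $M=H^{-1}=(I-\Lambda)^{-1}(I-\Lambda W)$. Then $M^Tc=\mathbf 1$ and $M^T\mathbf 1=\mathbf 1-b$. Thus $b=M^T(c-\mathbf 1)$ and $c-\mathbf 1=H^Tb$. It remains to use $\|H^T\|_1=1$ and $\|M^T\|_1\le(1+\bar\lambda)/(1-\bar\lambda)$. ∎

*Optimality in Lemma 1.* In the second family of (ii), both $\Delta_p^*/n$ and $\Delta_q^*/n$ tend to $t$. So the upper constant is optimal.

For the lower constant, take the first family with $n=2$ and $u=1/2$, and let $\lambda\to1$. As in (iii),
$$\Delta_p^*\to\max_{0\le e\le1}\Big\{2\big(1-(\tfrac12-t)e\big)^p-1-(1-e)^p\Big\}.$$
As $t\to0$, strict convexity forces the maximizing $e$ to zero. The expression is then $2pte-(1+o(1))p(p-1)e^2/4$, with maximum $(4+o(1))t^2/(1-1/p)$. The same holds for $q$, which gives the required ratio. ∎

### B. Proof of Theorem 3

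Write $F=\Delta_p$ on $[0,1]^n$, and put
$$r(s)=s\circ T(s)-s^p,\qquad F_\eta(s)=F(s)+\eta\sum_j\log s_j^p\quad(\eta>0).$$
The map $r$ is homogeneous of degree $p$, and $\mathbf 1^Tr(s)=F(s)$.

For $s>0$ and $v\ge-\mathbf 1$, let $s[v]=s\circ(\mathbf 1+v)^{1/p}$. Put $z=Hs$ and $\pi_{ij}=h_{ij}s_j/z_i$. Each row of $(\pi_{ij})$ is a probability vector, so Jensen's inequality gives
$$J_s(v):=\sum_iz_i^p\Big[\sum_j\pi_{ij}(1+v_j)-\Big(\sum_j\pi_{ij}(1+v_j)^{1/p}\Big)^p\Big]\ge0.$$
Since $\sum_iz_i^p\pi_{ij}=s_jT_j(s)$, we have
$$F(s[v])-F(s)=r(s)^Tv-J_s(v).\tag{3}$$
With $\gamma(s)=r(s)+\eta\mathbf 1$ and $v>-\mathbf 1$, it follows that
$$F_\eta(s[v])-F_\eta(s)=\gamma(s)^Tv-J_s(v)-\eta\sum_j\big(v_j-\log(1+v_j)\big).\tag{4}$$

Let $s^{(\eta)}$ maximize $F_\eta$ on $(0,1]^n$. It exists because $F_\eta\to-\infty$ as any coordinate tends to zero. Since $\partial_jF_\eta=p\gamma_j/s_j$,
$$\gamma(s^{(\eta)})\ge0,\qquad\gamma_j(s^{(\eta)})=0\ \text{ whenever }s_j^{(\eta)}<1.\tag{5}$$
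Call $s\in(0,1]^n$ *$\eta$-accurate* if $F_\eta(s)\ge F_\eta(s^{(\eta)})-\eta/2$.

**Lemma 2.**

*(a) If $a\in[0,1]^n$ and $r(a)\ge-\eta\mathbf 1$, then $a\le s^{(\eta)}$.*

*(b) The vector $s^{(\eta)}$ is nondecreasing in $\eta$. Moreover $s^{(1)}=\mathbf 1$ and $s^{(\eta)}\ge2^{-1/p}s^{(2\eta)}$.*

*(c) $F(s^{(\eta)})\ge\Delta_p^*-\eta n$.*

*(d) If $s$ is $\eta$-accurate, then $\frac14\le(s_j/s_j^{(\eta)})^p\le4$ for all $j$, and $F(s)\ge\Delta_p^*-3\eta n$.*

*Proof.* (a) Suppose $\rho=\max_ja_j/s_j^{(\eta)}>1$, attained at $j$. Then $s_j^{(\eta)}<1$. Monotonicity and homogeneity of $T$, together with (5), give $r_j(a)\le\rho^pr_j(s^{(\eta)})=-\rho^p\eta<-\eta$. This is a contradiction.

(b) Apply (a) to $s^{(\eta')}$ with $\eta'\le\eta$, and to $2^{-1/p}s^{(2\eta)}$. For $\eta=1$, apply it to $\mathbf 1$, using $r(\mathbf 1)=c-\mathbf 1$.

(c) Every $s\in[0,1]^n$ has the form $s^{(\eta)}[v]$, and (5) gives $\gamma(s^{(\eta)})^Tv\le0$. By (3), $F(s)-F(s^{(\eta)})\le-\eta\mathbf 1^Tv\le\eta n$.

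(d) With the same $v$, (4) gives $\sum_j(v_j-\log(1+v_j))\le1/2$. All terms are nonnegative, so $1+v_j\in[\frac14,4]$. Hence $F(s)\ge F(s^{(\eta)})-\eta/2-\eta n\log4$. Now use (c). ∎

By (b), $s^{(\eta)}$ decreases to a limit $s^*$ as $\eta\downarrow0$. By (c), $F(s^*)=\Delta_p^*$. By (5) and (a), $s^*$ is the greatest vector in $[0,1]^n$ with $r\ge0$. The condition $r(s)\ge0$ is equivalent to $s^{p-1}\le T(s)$.

Finally, let $a=\min(\mathbf 1,T(s^*)^{1/(p-1)})$. Then $a\ge s^*$ and $a^{p-1}\le T(s^*)\le T(a)$, so $a=s^*$. Thus $T_j(s^*)-(s_j^*)^{p-1}$ vanishes unless $s_j^*=1$, and
$$F(s^*)=\mathbf 1^Tr(s^*)=\mathbf 1^T\big(T(s^*)-(s^*)^{p-1}\big).$$
Since $H\mathbf 1=\mathbf 1$, this is (2). ∎

### C. Proof of Theorem 4

Constants may depend on $p$ and $k$, and $\asymp$ means equality up to constant factors. An *Eulerian Laplacian* is a matrix with nonpositive off-diagonal entries and zero row and column sums. Its quadratic form is that of an undirected graph Laplacian. We write $\mathrm{Sc}(L,U)$ for the Schur complement that keeps the index set $U$.

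We use three published algorithms, each of which succeeds with high probability.

**(A1) Linear systems** [16, Thm. 2]. Let $A\ge0$ have at most $m$ nonzero entries and spectral radius below 1. Suppose the 1-norm and $\infty$-norm of $(I-A)^{-1}$ are polynomially bounded. Then a system in $I-A$ can be solved to any inverse-polynomial relative residual in time $m^{1+o(1)}$. (The residual is bounded there in expectation, and Markov's inequality gives this form.)

**(A2) Block elimination** [17, Thms. 2.4 and 3.3]. Let $L_0$ be a strongly connected Eulerian Laplacian on $O(n)$ vertices with $m_0$ nonzero entries. Suppose that, in every row and column of the principal block outside $U$, the absolute off-diagonal sum is at most half the diagonal entry. Put $L=\mathrm{Sc}(L_0,U)$ and let $\delta\in(0,1)$. In time $m_0(\delta^{-1}\log n)^{O(1)}$ one can compute a strongly connected Eulerian Laplacian $\tilde L$, with $n(\delta^{-1}\log n)^{O(1)}$ nonzero entries, such that
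$$2|y^T(\tilde L-L)x|\le\delta(x^TLx+y^TLy)\quad\text{for all }x,y.\tag{6}$$

**(A3) Minimum-cost flow** [18]. A minimum-cost flow problem with $m_0$ arcs and polynomially bounded integer data can be solved exactly in time $m_0^{1+o(1)}$. Optimal dual potentials follow from a shortest-path computation in the residual graph, which takes nearly linear time even with negative lengths [19].

We first remove naive nodes. Replacing $\Lambda$ by $\Lambda'=(1-\xi)\Lambda$ changes $H$ by
$$\xi(I-\Lambda'W)^{-1}\Lambda(I-WH),$$
whose $\infty$-norm is at most $2\xi n^k$. Every value of $\Delta_p$ then changes by at most $2p\xi n^{k+1}$. So we may assume $1-\lambda_i\ge n^{-O(1)}$ for all $i$. The matrix $M=H^{-1}$ is then sparse and has nonpositive off-diagonal entries.

#### 1) A sparse approximation of the curvature

The next lemma iterates (A2), as is done for undirected graphs in [20], [21].

**Lemma 3.** *Let $\mathcal L$ be a strongly connected Eulerian Laplacian with $3n$ vertices and $O(m)$ nonzero entries, and let $|U|=n$. In time $m\log^{O(1)}n$ one can compute, with high probability, an undirected graph on $U$ with $n\log^{O(1)}n$ edges whose Laplacian form is $\asymp x^T\mathrm{Sc}(\mathcal L,U)x$.*

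*Proof.* In each round, sample every remaining vertex outside $U$ independently with probability $1/16$. Discard a sampled vertex if more than half of its in-weight, or of its out-weight, joins it to sampled vertices. Eliminate the rest of the sample by (A2), with $\delta=1/(2+\log n)$. By Markov's inequality, each remaining vertex outside $U$ is eliminated with probability at least $\frac1{16}\cdot\frac34$. Thus $O(\log n)$ rounds suffice with high probability.

Exact elimination does not change the Schur complement onto $U$. It remains to compare the matrices $L$ and $\tilde L$ of one round. Extend $x\in\mathbb R^U$ to vectors $X$ and $Y$ such that $LX$ and $\tilde L^TY$ vanish outside $U$. Strong connectivity makes this possible. Then
$$\alpha:=x^T\mathrm{Sc}(L,U)x=X^TLX=Y^TLX,$$
$$\tilde\alpha:=x^T\mathrm{Sc}(\tilde L,U)x=Y^T\tilde LY=Y^T\tilde LX.$$
By (6), $Y^TLY\le\tilde\alpha/(1-\delta)\le2\tilde\alpha$. A second use of (6) gives $|\tilde\alpha-\alpha|\le\delta(\alpha+\tilde\alpha)$. Each round therefore costs a factor $1+O(\delta)$, and the product of these factors is bounded. ∎

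For $a>0$, define
$$E_a(v)=\sum_{j<l}a_ja_l\Big(\sum_ih_{ij}h_{il}(Ha)_i^{p-2}\Big)(v_j-v_l)^2.$$

**Lemma 4.** *Let $a\in[n^{-O(1)},1]^n$ and $0<\eta\le1$. In time $m^{1+o(1)}$ one can compute, with high probability, a Laplacian form $\tilde E$ with $n\log^{O(1)}n$ edges such that*
$$\tilde E(v)+\eta\|v\|_2^2\asymp E_a(v)+\eta\|v\|_2^2\quad\text{for all }v.$$

*Proof.* By (A1), compute $\hat z$ such that $\hat a:=M\hat z$ lies between $a/2$ and $2a$. Then $\hat z=H\hat a\asymp Ha$, and its entries are at least $n^{-O(1)}$. Next compute $d$ such that $\hat y:=M^Td$ lies between $\hat z^{p-1}/2$ and $2\hat z^{p-1}$. Then $d=H^T\hat y>0$.

Following the diagonal scaling in [16], put
$$B=\operatorname{diag}(d)M\operatorname{diag}(\hat z),\qquad R=\operatorname{diag}(d\circ\hat a),\qquad S=\operatorname{diag}(\hat y\circ\hat z).$$
The identities $B\mathbf 1=R\mathbf 1$ and $B^T\mathbf 1=S\mathbf 1$ hold exactly. Hence
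$$\mathcal L=\begin{pmatrix}R&0&-R\\-R&B&0\\0&-S&B^T\end{pmatrix}$$
is an Eulerian Laplacian with $O(m)$ nonzero entries. Its Schur complement onto the first block is
$$R-RB^{-T}SB^{-1}R=R-\operatorname{diag}(\hat a)H^T\operatorname{diag}(\hat y/\hat z)H\operatorname{diag}(\hat a).$$
This is a symmetric Laplacian. Its edge weights $\hat a_j\hat a_l\sum_ih_{ij}h_{il}\hat y_i/\hat z_i$ are within constant factors of those of $E_a$.

The three copies of each node lie on a directed triangle of $\mathcal L$. Adding an undirected path with weights $\eta$ through the first block therefore makes the graph strongly connected. It adds between $0$ and $4\eta\|v\|_2^2$ to the form of the Schur complement. Now apply Lemma 3. ∎

#### 2) The iteration

The vector $\mathbf 1$ is $1$-accurate. We halve $\eta$ until $3\eta n\le\varepsilon$, and keep an $\eta$-accurate vector throughout. There are $O(\log n)$ halvings. By Lemma 2(d), it suffices to turn a $2\eta$-accurate vector $a$ into an $\eta$-accurate one in time $m^{1+o(1)}$.

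By Lemma 2(b) and (d), $a^p\ge(\eta/2)\mathbf 1$, and both $a$ and $s^{(\eta)}$ belong to
$$\mathcal B=\{s\in(0,1]^n:\ a^p/8\le s^p\le4a^p\}.$$
For $s\in\mathcal B$, the set $\mathcal R_s=\{v:s[v]\in\mathcal B\}$ is a box containing $0$. On it, $1+v_j\in[\frac1{32},32]$.

On this interval, the second derivative of $t^p$ and the first derivative of $t^{1/p}$ lie between positive constants. Each bracket in $J_s(v)$ is therefore comparable to the variance $\sum_{j<l}\pi_{ij}\pi_{il}(v_j-v_l)^2$. This gives $J_s(v)\asymp E_s(v)\asymp E_a(v)$. Also $v_j-\log(1+v_j)\asymp v_j^2$.

Compute $K(v)=\tilde E(v)+\eta\|v\|_2^2$ by Lemma 4. By (4), there is a constant $C\ge1$ such that, for $s\in\mathcal B$ and $v\in\mathcal R_s$,
$$\gamma(s)^Tv-CK(v)\le F_\eta(s[v])-F_\eta(s)\le\gamma(s)^Tv-K(v)/C.\tag{7}$$
Add a vertex $0$ with $v_0=0$, and write $K(v)=\sum\omega_{jl}(v_j-v_l)^2$. The total weight is $O(n)$, because $\sum_jE_a(e_j)\le\sum_i(Ha)_i^p\le n$.

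Let $\sigma=n^{-O(1)}$ be a small power of two. Let $\psi$ be the piecewise linear interpolant of $t^2$ at $0,\pm\sigma,\pm2\sigma,\pm4\sigma,\dots,\pm32$. It is convex, has $O(\log n)$ pieces, and satisfies $t^2\le\psi(t)\le2t^2+\sigma^2$ on $[-32,32]$. Define
$$\Psi_s(v)=\gamma(s)^Tv-C\sum\omega_{jl}\psi(v_j-v_l).$$
Starting from $s=a$, each step approximately maximizes $\Psi_s$ over $\mathcal R_s$ and replaces $s$ by $s[v]$. By (7), $F_\eta$ changes by at least $\Psi_s(v)$.

Let $\Gamma=F_\eta(s^{(\eta)})-F_\eta(s)$, and write $s^{(\eta)}=s[v^*]$. The point $v^*/(2C^2)$ lies in $\mathcal R_s$, and (7) gives
$$\Psi_s\Big(\frac{v^*}{2C^2}\Big)\ge\frac{\gamma(s)^Tv^*-K(v^*)/C}{2C^2}-O(n\sigma^2)\ge\frac\Gamma{2C^2}-O(n\sigma^2).$$
Choose $\sigma$ and the optimization error so that the two additive errors total at most $\eta/(8C^2)$. After the step, the gap is at most
$$\Big(1-\frac1{2C^2}\Big)\Gamma+\frac\eta{8C^2}.$$
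Initially $\Gamma=O(n)$, since $|F|\le n$ and $a\asymp s^{(\eta)}$. After $O(\log(n/\eta))$ steps, $\Gamma\le\eta/2$.

#### 3) Each step is a flow problem

By (A1), $\gamma(s)$ can be computed to any inverse-polynomial accuracy. Expanding $\psi$ at its breakpoints gives
$$\Psi_s(v)=\sum_{j=0}^n\gamma_jv_j-\sum_{e=(j,l)}u_e(v_j-v_l-t_e)_+,$$
where $\gamma_0=-\sum_{j\ge1}\gamma_j$, $u_e\ge0$ and $t_e\ge0$. The second sum has $n\log^{O(1)}n$ terms.

All data and the box $\mathcal R_s$ are polynomially bounded. We may therefore round the data to a common inverse-polynomial grid, and the box inwards, within the allowed error. We reset $\gamma_0$ after rounding. Each box constraint can then be replaced by one more term of the same form, with $u_e$ larger than the Lipschitz constant of $\Psi_s$.

Now $u_e(x)_+=\max_{0\le f_e\le u_e}f_ex$. By linear programming duality, the maximum equals
$$\min\Big\{\sum_et_ef_e:\ 0\le f\le u,\ \text{the net outflow at each }j\text{ is }\gamma_j\Big\}.$$
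The maximizers $v$ are the optimal potentials, normalized by $v_0=0$. After scaling to integers, (A3) finds one in time $n^{1+o(1)}$. There are $O(\log^2n)$ steps in all, which proves Theorem 4. ∎

### D. Proof of Theorem 6

Put
$$\theta=1-\lambda,\qquad\sigma=\frac{\nu(1-\theta^2)}{\lambda\theta},\qquad\delta=\frac1{\max_j\sum_k|A_{jk}|}.$$
We first find polynomially many rational vectors $a_f\in[-1,1]^\nu$ with
$$\sum_fa_fa_f^T=\sigma^2(I+\delta A).\tag{8}$$
By diagonal dominance, $I+\delta A$ is a combination of the matrices $e_je_j^T$ and $(e_j\pm e_k)(e_j\pm e_k)^T$, with rational coefficients in $[0,2]$. A coefficient $r/t=rt/t^2$ is a sum of polynomially many rational squares: expand $rt$ in binary, and write each power of two as one or two squares. Thus $I+\delta A=\sum_ld_ld_l^T$ with rational $d_l$ and $\|d_l\|_\infty\le2$. With $q=\lceil2\sigma\rceil$, take $q^2$ copies of each $\sigma d_l/q$. This gives (8).

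The network has *leaders* $j^+,j^-$ for each $j\le\nu$, and *followers* $f^+,f^-$ for each vector $a_f$. Every leader gives weight $1/(2\nu)$ to every leader. Follower $f^\pm$ gives weight $(1+a_{fj})/(2\nu)$ to $j^\pm$ and $(1-a_{fj})/(2\nu)$ to $j^\mp$.

Exchanging all signs commutes with $W$, and so with $H$. Split a prejudice into its even and odd parts, $s=s_{\rm e}+s_{\rm o}$. Both lie in the cube, and orthogonality gives
$$\Delta_{P_1}(s)=\Delta_{P_1}(s_{\rm e})+\Delta_{P_1}(s_{\rm o}).$$
If $\mu$ is the mean prejudice of the leaders, then $Hs_{\rm e}=\theta s_{\rm e}+\lambda\mu\mathbf 1$. Hence $\Delta_{P_1}(s_{\rm e})=-(1-\theta^2)P_1(s_{\rm e})\le0$, and the maximum is attained at an odd prejudice.

For an odd prejudice, let $x_j$ and $y_f$ be its values at $j^+$ and $f^+$. The final opinions at these nodes are $\theta x_j$ and $\theta y_f+t_f$, where $t_f=\lambda\theta\,a_f^Tx/\nu$. Odd vectors have mean zero, so
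$$\tfrac12\Delta_{P_1}(s)=-(1-\theta^2)\|x\|_2^2+\sum_f\big[(\theta y_f+t_f)^2-y_f^2\big].$$
Each bracket has maximum $t_f^2/(1-\theta^2)$, attained at $y_f=\theta t_f/(1-\theta^2)$. This value is admissible, since $|y_f|\le\theta^2/(2-\lambda)\le1$. By (8),
$$\Delta_{P_1}^*=2(1-\theta^2)\max_{x\in[-1,1]^\nu}\Big[\sigma^{-2}\sum_f(a_f^Tx)^2-\|x\|_2^2\Big]=2(1-\theta^2)\,\delta\max_{x\in[-1,1]^\nu}x^TAx.$$

Finally, the column sums of $W$ do not depend on the entries of the $a_f$, so neither does $b$. The same holds for $c$, because $c^Ts=\mathbf 1^THs_{\rm e}=\theta\mathbf 1^Ts+\lambda n\mu$. Let $W_0$ be the network obtained by replacing every $a_f$ with zero. It has the same $c$ and $b$, and the computation above gives $\Delta_{P_1}^*=0$. ∎

## References

[1] E. Biondi, C. Boldrini, A. Passarella and M. Conti, "Dynamics of opinion polarization," arXiv:2206.06134, 2022.

[2] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *J. Math. Sociol.*, vol. 15, 1990.

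[3] P. Dandekar, A. Goel and D. T. Lee, "Biased assimilation, homophily, and the dynamics of polarization," *PNAS*, vol. 110, 2013.

[4] A. Gionis, E. Terzi and P. Tsaparas, "Opinion maximization in social networks," *SDM*, 2013.

[5] M. F. Chen and M. Z. Rácz, "Network disruption: maximizing disagreement and polarization in social networks," arXiv:2003.08377.

[6] J. Gaitonde, J. Kleinberg and É. Tardos, "Adversarial perturbations of opinion dynamics in networks," arXiv:2003.07010.

[7] S. Tu, S. Neumann and A. Gionis, "Adversaries with limited information in the Friedkin–Johnsen model," arXiv:2306.10313.

[8] D. Ristache, F. Spaeh and C. E. Tsourakakis, "Wiser than the wisest of crowds: the Asch effect revisited under Friedkin–Johnsen opinion dynamics," arXiv:2406.07805.

[9] M. Shirzadi and A. N. Zehmakan, "Do stubborn users always cause more polarization and disagreement? A mathematical study," arXiv:2410.22577.

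[10] S. Zhang, "Quadratic maximization and semidefinite relaxation," *Math. Program.*, vol. 87, 2000.

[11] S. Kim and M. Kojima, "Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations," *Comput. Optim. Appl.*, vol. 26, 2003.

[12] D. W. Boyd, "The power method for $\ell^p$ norms," *Linear Algebra Appl.*, vol. 9, 1974.

[13] D. Steinberg, "Computation of matrix norms with applications to robust optimization," M.Sc. thesis, Technion, 2005.

[14] M. B. Cohen, A. Mądry, D. Tsipras and A. Vladu, "Matrix scaling and balancing via box constrained Newton's method and interior point methods," *FOCS*, 2017.

[15] Z. Allen-Zhu, Y. Li, R. Oliveira and A. Wigderson, "Much faster algorithms for matrix scaling," *FOCS*, 2017.

[16] A. Ahmadinejad, A. Jambulapati, A. Saberi and A. Sidford, "Perron–Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications," *SODA*, 2019; arXiv:1810.02348.

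[17] R. Peng and Z. Song, "Sparsified block elimination for directed Laplacians," *STOC*, 2022; arXiv:2111.10257.

[18] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time," *FOCS*, 2022.

[19] A. Bernstein, D. Nanongkai and C. Wulff-Nilsen, "Negative-weight single-source shortest paths in near-linear time," *FOCS*, 2022.

[20] R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva and D. A. Spielman, "Sparsified Cholesky and multigrid solvers for connection Laplacians," *STOC*, 2016.

[21] S. Sachdeva and Y. Zhao, "A simple and efficient parallel Laplacian solver," arXiv:2304.14345.

[22] S. Arora, E. Berger, E. Hazan, G. Kindler and M. Safra, "On non-approximability for quadratic programs," *FOCS*, 2005.
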